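# Optimal models of bounded gain for a memoryless cascade with a narrow interconnection

Claude

*Autonomous unpublished manuscript*

A cascade of two memoryless subsystems with bounded signals and Lipschitz regressions is considered. The first subsystem has $d$ inputs and $p$ outputs, where $d>p$ and $d\ge 3p-2$, so its regression has no inverse. For models whose two Lipschitz constants have a product not greater than $G$, the least excess quadratic error is shown to have worst-case order exactly $G^{-\kappa}$, where $\kappa=2p(d-p+1)/(d(d-p+3))$. The exact order is also found, in an explicit range of gains, when the first submodel must stay uniformly close to its regression. The minimax rate of identification is derived.

## 1. Introduction and preliminaries

Two memoryless subsystems are connected in a cascade. Subsystem $S1$ receives a random input $U$ and emits a noisy signal $X$. Subsystem $S2$ receives $X$ and a second input $V$, and emits a noisy signal $Y$. A cascade model consists of a submodel $M1$, which is a function $\varphi(u)$, and a submodel $M2$, which is a function $\psi(\xi,v)$ fed with $\xi=\varphi(u)$. Following Greblicki and Krzyżak (1979), we judge the model by

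$$Q=E|\varphi(U)-X|^2+E|\psi(\varphi(U),V)-Y|^2,$$

where $|\cdot|$ is the euclidean norm. Put

$$\Phi(u)=E\{X\mid U=u\},\qquad \Psi(u,v)=E\{Y\mid U=u,V=v\},$$

and let $Q^*=E|\Phi(U)-X|^2+E|\Psi(U,V)-Y|^2$. Then $Q-Q^*=D_1+D_2$, where

$$D_1=E|\varphi(U)-\Phi(U)|^2,\qquad D_2=E|\psi(\varphi(U),V)-\Psi(U,V)|^2. \tag{1.1}$$

Greblicki and Krzyżak assumed that $\Phi$ is invertible. They showed that a cascade model then reaches $Q^*$, and they estimated this model consistently. For a continuous $\Phi$ on a cube, the assumption fails as soon as $S1$ has more inputs than outputs. By (1.1), $Q^*$ is reached only if $\Psi(U,V)$ is a function of $(\Phi(U),V)$. In all other cases the choice $\varphi=\Phi$ leaves an error which no $M2$ can remove.

Submodel $M1$ can do better by departing slightly from $\Phi$ and using the departure to tell $M2$ the value of $u$. The model then becomes sensitive to small changes of its signals. We determine how much sensitivity a given quality requires.

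Let $I=[0,1]$ and fix positive integers $d,s,p,q$. By $\mathcal S$ we denote the class of all distributions of $(U,V,X,Y)$ on $I^d\times I^s\times[-1,1]^p\times[-1,1]^q$ for which $\Phi$ and $\Psi$ have 1-Lipschitz versions on $I^d$ and $I^{d+s}$. Such versions are fixed. No densities are assumed to exist. A model has *gains* $K$ and $L$ if $\varphi:I^d\to\mathbb R^p$ is $K$-Lipschitz and $\psi(\cdot,v):\mathbb R^p\to\mathbb R^q$ is $L$-Lipschitz for every $v$. The product $KL$ is its *total gain*.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the dimensions, and $A\asymp B$ if also $B\lesssim A$. All the theorems assume that the interconnection is narrow, in the sense that

$$d>p\quad\text{and}\quad d\ge 3p-2. \tag{1.2}$$

For a scalar interconnection this means only that $d\ge2$.

The main result, Theorem 3, is that under (1.2), for $G\ge1$,

$$\sup_{\mathcal S}\ \inf_{KL\le G}\,(Q-Q^*)\asymp G^{-\kappa},\qquad \kappa=\frac{2p}{d}\cdot\frac{d-p+1}{d-p+3}. \tag{1.3}$$

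Theorem 2 treats the two gains separately when $|\varphi-\Phi|\le\varepsilon$ everywhere and $\varepsilon^{-1}\le L\le\varepsilon^{-d/p}$. The optimal $D_2$ then has $p+1$ different regimes. Theorem 4 gives the minimax rate of identification over $\mathcal S$ from $n$ observations.

Inversion of a regression was studied further by Okuno and Imaizumi (2021), and regression on an estimated $\Phi(U)$ by Mammen *et al.* (2012) and Wu *et al.* (2026). In these works the first stage aims at $\Phi$ itself. A criterion of the form $Q$ is also used to train concept bottleneck models jointly (Koh *et al.* 2020). There the passage of extra information through the interconnection is known as leakage (Mahinpei *et al.* 2021, Espinosa Zarlenga 2026).

Pairs of Lipschitz maps were proposed as a model of stable approximation by Cohen *et al.* (2022). Topological limits of continuous encoding were examined by Shannon (1949), Lui *et al.* (2018) and Kvalheim and Sontag (2024). In those problems the intermediate signal does not have to follow a prescribed function. To our knowledge, the order of $Q-Q^*$ has not been determined before. The usual covering argument leads only to the exponent $2p/d$ in a lower bound, whereas quantization followed by Lipschitz extension leads to $2p/(d+2p)$ in an upper bound. For $p\ge2$, $\kappa$ lies strictly between the two.

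## 2. Tree code

We first construct a Lipschitz map into a space of lower dimension from which the argument can be recovered approximately, even after the map has been attenuated by a factor $t$. A number $R\ge1$, which plays the role of the gain of the recovery, is fixed.

**Definition 1**
Let every point $x$ of a subset of a euclidean space carry a vector label $u(x)$. A *code* is a pair of Borel functions $f(x)\in[-1,1]^m$ and $e(x,t)\in I$, with $e$ non-increasing in $t\in I$, such that for all $x,x'$ and $t$

$$|u(x)-u(x')|\lesssim tR\,|f(x)-f(x')|+e(x,t)+e(x',t), \tag{2.1}$$

$$1\lesssim tR\,|f(x)|+e(x,t). \tag{2.2}$$

Thus $e$ bounds the error of recovery. Condition (2.2) allows different codes to be joined at the origin. For integers $l>m$ put

$$\alpha(l,m)=\frac{2m}{l-m-\frac12},$$

and note that $\alpha(l,m)<1$ whenever $l\ge3m+1$.

**Lemma 1**
Let $1\le m<l$, $b\in\{0,1\}$, $l+b\ge3m-1$ and $0<\theta\le1$. Label a point of $I^{l+b}$ by its first $l$ coordinates. There is a code such that $f$ maps $I^{l+b}$ into $I^m$, vanishes on the boundary, has Lipschitz constant $\lesssim1/\theta$, and, for $0<t\le1$,

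$$\int e^2(x,t)\,dx\lesssim t^{-\alpha(l,m)}\Big[R^{-2m/(l-m)}+\theta\big(\theta+R^{-2/(l+b-m)}\big)^{m-1}\Big]. \tag{2.3}$$

The image of $f$ will be a tree with thick edges, an idea related to the thick embeddings of graphs of Kolmogorov and Barzdin (1967). The cross-section of every edge carries a code with one coordinate less.

*Proof.* We use induction on $m$.

*Step 1. The cross-section.* Let $\Sigma$ be the boundary of $[-1,1]^{l+b}$, with the uniform distribution and with every point labelled by itself. Put

$$A=\big(\theta+R^{-2/(l+b-m)}\big)^{m-1},\qquad \alpha'=\alpha(l+b-1,m-1).$$

Then $\alpha'<1$ and $\alpha'\le\alpha(l,m)$. We claim that $\Sigma$ has a code $(g,e_g)$ with values in $[-1,1]^{m-1}$ such that

$$\operatorname{Lip}g\lesssim1/\theta,\qquad \int_\Sigma e_g^2(z,t)\,dz\lesssim A\,t^{-\alpha'}. \tag{2.4}$$

For $m=1$ the map $g$ has no coordinates, and we take $e_g=1$.

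For $m\ge2$ apply the lemma with $(l+b-1,m-1,0)$ in place of $(l,m,b)$. The bracket in (2.3) is then $\lesssim A$. Each of the halves $\{z_1\ge0\}$ and $\{z_1\le0\}$ of $\Sigma$ is a bi-Lipschitz image of $I^{l+b-1}$. Transfer the code to both halves, and reverse the sign of the map on the second. The two maps vanish on the common boundary, so together they form a Lipschitz map $g$. For $z,z'$ in different halves the values lie in opposite orthants. Hence $|g(z)-g(z')|\ge|g(z)|$, and (2.1) follows from (2.2). This proves the claim.

*Step 2. Two trees of boxes.* Put $\nu=1/m-1/l$ and $\beta=1/(2ml)$. Let $N$ be the least positive integer with $2^{\nu N}\ge R$, so that $2^{\nu N}\le2R$. For $0\le k\le N$ define

$$\rho_k=2^{-k/l},\quad a_k=2^{-k/m},\quad \theta_k=\frac{\theta a_k}{4\rho_k},\quad \eta_k=\tfrac18\,2^{-\beta\min(k,N-k)}.$$

Both $\sum\theta_k$ and $\sum\eta_k$ are $\lesssim1$.

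The input box of level 0 is $I^{l+b}$. An input box of level $k<N$ is cut into two halves along one of the first $l$ axes, taken cyclically. Each half is shrunk about its centre by the factor $1-\theta_k$, which gives two children of level $k+1$. The region between a half and the child inside it is called a *collar* of level $k$.

The output box of level 0 is $I^m$. Output boxes are divided in the same way, cyclically along all $m$ axes, with the factor $1-2\eta_k$. Input and output boxes are paired through the common binary tree.

The products of the shrinking factors are bounded away from zero. Therefore all sides of an output box of level $k$ are $\asymp a_k$, and the first $l$ sides of an input box are $\asymp\rho_k$. If $b=1$, the last side of an input box is $\asymp1$.

*Step 3. The map $f$.* On an input box of level $N$, let $f$ equal the lowest corner of the paired output box.

Now consider a pair of boxes of level $k<N$, and write $\eta=\eta_k$. By translating, permuting and rescaling the coordinates, identify the output box with $[0,2]\times I^{m-1}$. Its children become

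$$(i,0,\dots,0)+[\eta,1-\eta]^m,\qquad i=0,1.$$

Identify the $i$th half of the input box with $[-1,1]^{l+b}$. A point of its collar is $(1-\theta_k\tau)z$ with $z\in\Sigma$ and $\tau\in I$. Put $\bar\tau=\min(\tau,1-\tau)$, and map this point to

$$\zeta=\Big((i+\eta)\tau,\ \ \eta\tau\,(1,\dots,1)+\tfrac12\eta\,\bar\tau\,g(z)\Big)\in\mathbb R\times\mathbb R^{m-1}. \tag{2.5}$$

The point $\zeta$ lies in the output box. It is the lowest corner of that box for $\tau=0$, and the lowest corner of the $i$th child for $\tau=1$. Thus $f$ is continuous, vanishes on the boundary of the cube, and maps every input box into the paired output box. On a collar its Lipschitz constant is

$$\lesssim\frac{a_k}{\theta_k\rho_k}+\frac{a_k}{\theta\rho_k}\lesssim\frac1\theta .$$

The same bound therefore holds on the whole cube.

We need three separation properties for points $x,x'$ of one input box of level $k$.

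(a) If $x$ and $x'$ lie in different children, then $|f(x)-f(x')|\gtrsim\eta_ka_k$.

(b) If $m\ge2$, $x$ lies in a collar, and $x'$ lies in the other collar or in a child, then $|f(x)-f(x')|\gtrsim\eta_ka_k\bar\tau$.

(c) If $m\ge2$ and both points lie in the same collar, then

$$|f(x)-f(x')|\gtrsim\eta_ka_k\big(|\tau-\tau'|+\max(\bar\tau,\bar\tau')\,|g(z)-g(z')|\big).$$

Property (a) is clear. For (b), observe that $\zeta_2\le\eta-\eta\bar\tau/2$ in (2.5), while the second coordinate is at least $\eta$ in both children. Moreover, $\eta\tau/2\le\zeta_2\le3\eta\tau/2$. Hence $\zeta_1-3\zeta_2\le-\eta\tau/2$ for $i=0$, and $\zeta_1-3\zeta_2\ge\tau/2$ for $i=1$. This separates the two collars.

For (c), the first coordinate of (2.5) gives $\eta|\tau-\tau'|\le|\zeta-\zeta'|$. The remaining coordinates then give $\eta|\bar\tau g(z)-\bar\tau'g(z')|\lesssim|\zeta-\zeta'|$. Since $g$ is bounded, (c) follows.

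*Step 4. The function $e$.* Assign every point to one piece containing it, a piece being a collar or an input box of level $N$. Put $\lambda_k=tR\eta_ka_k/\rho_k$. Let $k(t)$ be the least $k<N$ with $\lambda_k\le1$, and let $k(t)=N$ if there is none.

On boxes of level $N$ put $e(x,t)=\rho_{k(t)}$. On a collar of level $k$ put

$$e(x,t)=\max\{\rho_{k(t)},\ \rho_k\,e_g(z,t_x)\},\qquad t_x=t\eta_k\bar\tau\,a_k/\rho_k\in I.$$

This function is non-increasing in $t$. By (2.2) for $g$, on a collar of level $k$,

$$\rho_k\lesssim tR\eta_ka_k\bar\tau+e(x,t). \tag{2.6}$$

To verify (2.1), let $k$ be the level of the smallest input box containing the pieces of both $x$ and $x'$. Then $|u(x)-u(x')|\lesssim\rho_k$, which settles the case $k\ge k(t)$. Let $k<k(t)$, so that $\rho_k\le tR\eta_ka_k$.

If the points lie in different children, (2.1) follows from (a). Otherwise one of them, say $x$, lies in a collar of level $k$. For $m=1$ we then have $e(x,t)\ge\rho_k$, which suffices. For $m\ge2$, if $x'$ is not in the same collar, we use (b) and (2.6).

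If both points lie in the same collar, we may assume $\bar\tau\ge\bar\tau'$. By (2.1) for $g$ and the monotonicity of $e_g$,

$$\begin{aligned}|u(x)-u(x')|&\lesssim\rho_k\big(|\tau-\tau'|+|z-z'|\big)\\&\lesssim tR\eta_ka_k\big(|\tau-\tau'|+\bar\tau|g(z)-g(z')|\big)+\rho_ke_g(z,t_x)+\rho_ke_g(z',t_{x'}).\end{aligned}$$

Now (c) gives (2.1).

Condition (2.2) is trivial if $k(t)=0$. Otherwise $tR>8$. On the two boxes of level 1 we have $|f|\gtrsim1$, which gives (2.2). On the collars of level 0 we have $|f|\gtrsim\tau$, and (2.2) follows from (2.6).

*Step 5. The integral.* We have $\rho_N\le R^{-m/(l-m)}$ and $\lambda_k\ge t\,2^{(\nu-\beta)(N-k)}/16$. Hence $2^{(\nu-\beta)(N-k(t))}\le16/t$. Since $l(\nu-\beta)=2/\alpha(l,m)$,

$$\rho_{k(t)}^2=\rho_N^2\,2^{2(N-k(t))/l}\lesssim R^{-2m/(l-m)}\,t^{-\alpha(l,m)}.$$

The collars of level $k$ have total volume $\lesssim\theta_k$. For a uniform point of a collar, $z$ is uniform on $\Sigma$, and $\tau$ is independent of $z$ with a bounded density. By (2.4) and $\alpha'<1$, the remaining part of the integral is bounded by a constant times

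$$\sum_{k<N}\theta_k\rho_k^2\,A\Big(\frac{t\eta_ka_k}{\rho_k}\Big)^{-\alpha'}\int_0^1\bar\tau^{-\alpha'}d\tau\ \lesssim\ \theta At^{-\alpha'}\sum_{k\ge0}2^{-2k/l+\beta k}\ \lesssim\ \theta At^{-\alpha'}.$$

This proves (2.3). □

## 3. Submodel $M1$

Submodel $M1$ will round $\Phi(u)$ to a lattice and add a small code of $u$. Signalling by quantization goes back to Witsenhausen (1968). Carrying a message in the offset of a dithered quantizer is the index modulation of Chen and Wornell (2001).

Here the rounding has to be Lipschitz, so each coordinate is in transit between two lattice values with some probability $\theta$. When $j$ coordinates are in transit, we let the other $p-j$ carry a coarser code, shaped so that it also reveals which coordinates are in transit. The resulting error is described by

$$\Delta(\theta,R)=\sum_{j=0}^p\theta^j\,r_{p-j}^2,\qquad r_m=R^{-m/(d-m)}. \tag{3.1}$$

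**Lemma 2**
Let (1.2) hold, $0<\theta\le1/2$ and $R\ge1$. There are a map $P:I^d\times\mathbb R^p\to\mathbb R^p$ and a Borel function $\bar e(u,y)\ge0$, of period 1 in each $y_i$, such that

$$|P(u,y)-y|\lesssim1,\qquad \operatorname{Lip}P\lesssim1/\theta, \tag{3.2}$$

$$|u-u'|\lesssim R\,|P(u,y)-P(u',y')|+\bar e(u,y)+\bar e(u',y'), \tag{3.3}$$

$$\int_{I^d}\int_{I^p}\bar e^{\,2}(u,y)\,dy\,du\lesssim\Delta(\theta,R). \tag{3.4}$$

*Proof.* For $m=1,\dots,p$ let $(f_m,e_m)$ be the code of Lemma 1 with $l=d$ and $b=1$. It exists by (1.2).

Let $S$ be the continuous staircase which, for every integer $k$, equals $k$ on $[k,k+1-\theta]$ and is linear on $[k+1-\theta,k+1]$. It acts on vectors coordinatewise. Let $\mathcal T$ be the union of the open intervals on which $S$ rises, and let $\langle\cdot\rangle$ denote the distance to the nearest integer. For $y\in\mathbb R^p$ put

$$J=\{i:y_i\in\mathcal T\},\quad m=p-|J|,\quad h=\min_{i\in J}\langle S(y_i)\rangle,\quad \sigma=\min_{i\notin J}\operatorname{dist}(y_i,\mathcal T),$$

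with $h=1/2$ if $J$ is empty. If $m=0$, put $P=S(y)$ and $\bar e=1$. Otherwise put

$$P(u,y)=S(y)+\frac h{8p}\,Mf_m(u,\sigma),\qquad \bar e(u,y)=e_m\big((u,\sigma),h\big). \tag{3.5}$$

Here $(Mf)_i=f_i+\sum_kf_k$, and the $m$ entries of $Mf_m$ are added to the coordinates outside $J$.

The endpoints of the intervals of $\mathcal T$ divide $\mathbb R^p$ into boxes. On each box the added term has Lipschitz constant $\lesssim1/\theta$. It vanishes on the boundary of the box, where $h=0$ or $\sigma=0$. This gives (3.2).

Inequality (3.3) is trivial if $m=0$ for one of the two points, so we exclude this case. Write $f=f_m(u,\sigma)$, $c_i=\langle P_i\rangle$ and $\mu=\min_ic_i$, and use primes for the second point. For $i\notin J$, the number $c_i$ lies between $(h/8p)\sum_kf_k$ and twice this value, which is at most $h/4$. For $i\in J$ we have $c_i\ge h$. Therefore

$$\mu\gtrsim h|f|,\qquad c_i-3\mu\le-\mu\ \ (i\notin J),\qquad c_i-3\mu\ge\mu\ \ (i\in J).$$

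Suppose that $J\ne J'$. An index belonging to exactly one of these sets gives $4|P-P'|\ge\mu\gtrsim h|f|$. Now (3.3) follows from (2.2) with $t=h$.

Suppose that $J=J'$ and, say, $h\ge h'$. The numbers $c_i$ are 1-Lipschitz functions of $P$, and $M$ is invertible. Hence $|h-h'|+|hf-h'f'|\lesssim|P-P'|$, and so $h|f-f'|\lesssim|P-P'|$. Now (3.3) follows from (2.1) with $t=h$ and the monotonicity of $e_m$.

Finally, let $(u,y)$ be uniform on $I^d\times I^p$. A given set $J$ with $j$ elements has probability at most $\theta^j$. Conditionally on $J$, for $j<p$, the variables $u,\sigma,h$ are independent and $\sigma$ has a density bounded by $4p$. If $j=0$, then $h=1/2$. If $j\ge1$, then $h$ has a density bounded by $2p$, and $\alpha(d,m)<1$ because $d\ge3p-2\ge3m+1$. In both cases $h^{-\alpha(d,m)}$ has a bounded mean. By (2.3), the set $J$ contributes

$$\lesssim\theta^j\big(r_m^2+\theta r_{m-1}^2+\theta^m\big)\lesssim\Delta(\theta,R).$$

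The case $j=p$ contributes $\theta^p$. This proves (3.4). □

Let $0<\varepsilon\le1$, and let $w$ and $w'$ be independent and uniform on $I^p$ and $I^d$, respectively. They are drawn once and are known to both submodels. We define $M1$ by

$$\varphi(u)=\varepsilon\,P\Big(\frac{u+w'}2,\ \frac{\Phi(u)}\varepsilon+w\Big). \tag{3.6}$$

## 4. Submodel $M2$

The pseudo-inversion of Greblicki and Krzyżak (1979) returns a point whose image is nearest to a given value, and is in general discontinuous. We replace it by a penalized form of the extension formula of McShane (1934). With $C$ the constant in (3.3), put

$$P^+_k(\xi)=\inf_{u,y}\big\{u_k+CR\,|\xi-P(u,y)|+C\bar e(u,y)\big\},\qquad k=1,\dots,d.$$

Each $P_k^+$ is $CR$-Lipschitz. At $\xi=P(u,y)$ the infimum is at most $u_k+C\bar e(u,y)$. By (3.3) it is at least $u_k-C\bar e(u,y)$. Thus

$$|P^+(P(u,y))-u|\lesssim\bar e(u,y). \tag{4.1}$$

Let $\Pi$ be the nearest-point projection onto $I^d$. We define $M2$ by

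$$\psi(\xi,v)=\Psi\Big(\Pi\big(2P^+(\xi/\varepsilon)-w'\big),\,v\Big). \tag{4.2}$$

**Theorem 1** (accuracy and gains of the model)
Let (1.2) hold, $0<\theta\le1/2$, $R\ge1$ and $0<\varepsilon\le1$, and let $\Phi$ and $\Psi$ be 1-Lipschitz. For all $w,w'$, the model (3.6), (4.2) satisfies

$$\sup_u|\varphi(u)-\Phi(u)|\lesssim\varepsilon,\qquad K\lesssim1/\theta,\qquad L\lesssim R/\varepsilon. \tag{4.3}$$

Moreover, at every $(u,v)$,

$$E_{w,w'}|\psi(\varphi(u),v)-\Psi(u,v)|^2\lesssim\Delta(\theta,R). \tag{4.4}$$

*Proof.* Bounds (4.3) follow from (3.2) and the Lipschitz property of $P^+$. By (4.1), the error in (4.4) is

$$\lesssim\bar e\big((u+w')/2,\ \Phi(u)/\varepsilon+w\big).$$

The two arguments are independent. The first has a density bounded by $2^d$, and the second is uniform modulo 1. It remains to apply (3.4). □

**Remark 1**
By Fubini's theorem, for every system in $\mathcal S$ there are fixed values of $w,w'$ for which $D_2\lesssim\Delta(\theta,R)$.

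## 5. Least favourable systems

Let $a$ be the reciprocal of a positive integer, let $0\le j\le p$, and let $T(x)$ be the distance from $x$ to the nearest even integer. The system $\mathcal S_{j,a}$ has independent uniform inputs $U,V$ and

$$\Phi(u)=\gamma a\,\big(T(u_1/a),\dots,T(u_j/a),0,\dots,0\big), \tag{5.1}$$

where $\gamma\in(0,1)$ is a small constant depending only on $d$.

To specify it, let $H_0,H_1,\dots$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$. Given $(U,V)=(u,v)$, let $X_i=\Phi_i(u)$ for $i\ge2$, and let $X_1$ have the density

$$1+3\Phi_1(u)\,x+\gamma\sum_{i=1}^du_iH_{i+1}(x)$$

with respect to that distribution. Put $Y_1=\gamma\sum_{i=1}^dH_{i+1}(X_1)H_i(2V_1-1)$, and let the other coordinates of $Y$ vanish. Then (5.1) is indeed the regression of $X$, and

$$\Psi_1(u,v)=\gamma^2\sum_{i=1}^du_iH_i(2v_1-1).$$

For small $\gamma$ the density is positive and the system belongs to $\mathcal S$. It is a true cascade, since $Y$ is a function of $(X,V)$.

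Given a model with gains $K,L$ and finite $D_2$, define

$$\chi_i(\xi)=\gamma^{-2}\int\psi_1(\xi,v)H_i(2v_1-1)\,dv,\qquad i=1,\dots,d.$$

Bessel's inequality yields

$$\operatorname{Lip}\chi\le\gamma^{-2}L,\qquad E|\chi(\varphi(U))-U|^2\le\gamma^{-4}D_2. \tag{5.2}$$

For $j\ge1$, divide $I^j$ into cubes of side $a$. Let $W_j$ be the random $j$-dimensional cube through $U$ obtained by letting the first $j$ coordinates run over the cube which contains them. Put $W_0=\{U\}$. Given $W_j$, the point $U$ is uniform on it.

**Lemma 3**
Let $U$ be uniform on $I^d$ and $0\le j\le p<d$. Let $\varphi:I^d\to\mathbb R^p$ be $K$-Lipschitz, and let $\chi:\mathbb R^p\to\mathbb R^d$ be $\Lambda$-Lipschitz with $\Lambda a\ge1$. Let $B\subset\mathbb R^p$ be closed, let $\pi:\mathbb R^p\to\mathbb R^j$ be 1-Lipschitz, and let $F\subset\mathbb R^j$ be a cube of side $\gtrsim a$. Suppose that, for every $t\in F$, the set $\Gamma_t=B\cap\pi^{-1}(t)$ has the following properties:

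(i) for every $0<\rho\le a$, it is covered by $\lesssim(a/\rho)^{p-j}$ sets of diameter at most $\rho$;

(ii) it meets $\varphi(W_j)$ with probability at least $3/4$.

Then there is a number $r\asymp(\Lambda a)^{-(p-j)/(d-p+j)}$ such that, if $j=0$ or $r\ge a$,

$$E|\chi(\varphi(U))-U|^2\gtrsim K^{-j}r^2.$$

For $j=0$ there is only one set $\Gamma_t=B$, and $a$ may be any positive number.

*Proof.* Put $r=\delta_0(\Lambda a)^{-(p-j)/(d-p+j)}$ with a constant $\delta_0\le1$ to be chosen. Call $u$ *good* if $|\chi(\varphi(u))-u|\le r$, and *bad* otherwise.

Apply (i) with $\rho=r/\Lambda$. It shows that the good points of $\varphi^{-1}(\Gamma_t)$ lie in $\lesssim(\Lambda a/r)^{p-j}$ balls of radius $3r$. The diameter of $W_j$ is $\lesssim r$, so $W_j$ meets one of these balls with probability

$$\lesssim(\Lambda a/r)^{p-j}r^d=\delta_0^{\,d-p+j}.$$

Choose $\delta_0$ so that this probability is at most $1/4$. By (ii), with probability at least $1/2$ the cube $W_j$ contains a bad point of $\varphi^{-1}(\Gamma_t)$. For $j=0$ this completes the proof.

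For $j\ge1$ integrate over $t\in F$. The image under $\pi\circ\varphi$ of the bad part of $W_j$ has expected $j$-dimensional volume $\gtrsim a^j$. This map multiplies volumes by at most $K^j$, and $W_j$ has volume $a^j$. Hence $U$ is bad with probability $\gtrsim K^{-j}$. □

## 6. Optimal models

We begin with models in which $M1$ has to describe $S1$ to a prescribed tolerance at every input.

**Theorem 2** (optimal model with a prescribed tolerance)
Let (1.2) hold, $0<\varepsilon\le1$, $K\ge1$ and $\varepsilon^{-1}\le L\le\varepsilon^{-d/p}$. Then

$$\sup_{\mathcal S}\ \inf D_2\ \asymp\ \sum_{j=0}^pK^{-j}(L\varepsilon)^{-2(p-j)/(d-p+j)}, \tag{6.1}$$

where the infimum is over models with gains $K,L$ and $\sup_u|\varphi(u)-\Phi(u)|\le\varepsilon$.

*Proof.* The right-hand side is $\Delta(1/K,L\varepsilon)$. Let $C\ge1$ be a constant valid in (4.3). For the upper bound apply Theorem 1 and Remark 1 with $\varepsilon/C$, $C/K$ and $L\varepsilon/C^2$ in place of $\varepsilon$, $\theta$ and $R$. These values are admissible unless $K<2C$ or $L\varepsilon<C^2$. In those cases the sum is $\gtrsim1$, and the model $\varphi=\Phi$, $\psi=0$ suffices.

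For the lower bound put $R=L\varepsilon$ in (3.1). The assumption on $L$ gives $r_p\ge\varepsilon$. It is enough to bound the left-hand side of (6.1) from below by each term separately. We use (5.2) and Lemma 3 with $\Lambda=\gamma^{-2}L$.

For the system $\mathcal S_{0,1}$ we have $\Phi=0$. Lemma 3 with $j=0$, $a=\varepsilon$ and $B=[-\varepsilon,\varepsilon]^p$ gives $D_2\gtrsim r_p^2$, which is the term $j=0$. If $\varepsilon>\gamma/4$, this term is $\gtrsim1$ and the proof is finished.

Otherwise let $j\ge1$, choose $a$ with $4\varepsilon\le\gamma a\le8\varepsilon$, and take the system $\mathcal S_{j,a}$. Let $\pi$ be the projection onto the first $j$ coordinates, and put

$$F=[\gamma a/4,\,3\gamma a/4]^j,\qquad B=\mathbb R^j\times[-\varepsilon,\varepsilon]^{p-j}.$$

All values of $\varphi$ lie in $B$, and (i) holds. For every $i\le j$, we have $\varphi_i\le\gamma a/4$ on one of the two faces of $W_j$ normal to the $i$th axis, and $\varphi_i\ge3\gamma a/4$ on the other. The Poincaré–Miranda theorem states that a continuous map from a $j$-cube to $\mathbb R^j$ has a zero if, for every $i$, its $i$th component is non-positive on one face of the $i$th pair and non-negative on the other. Applied to $\pi\circ\varphi-t$, it gives (ii) with probability 1.

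Lemma 3 now gives one of two conclusions. Either $D_2\gtrsim K^{-j}r_{p-j}^2$, as required, or $r_{p-j}\lesssim a\lesssim\varepsilon\le r_p$. In the latter case the $j$th term is dominated by the term $j=0$. □

**Remark 2**
The ratio of the $(j+1)$th term of (6.1) to the $j$th is

$$K^{-1}(L\varepsilon)^{2d/((d-p+j)(d-p+j+1))}. \tag{6.2}$$

For $L\varepsilon>1$ it decreases strictly with $j$. Hence each of the $p+1$ terms is the largest in some range of $K$.

We now return to the index $Q$, with no restriction on the model except its total gain.

**Theorem 3** (optimal model with a prescribed total gain)
Let (1.2) hold and $G\ge1$. Then

$$\sup_{\mathcal S}\ \inf_{KL\le G}\,(Q-Q^*)\asymp G^{-\kappa},\qquad \kappa=\frac{2p\,(d-p+1)}{d\,(d-p+3)}.$$

*Proof.* Write $c=d-p$. For $R\ge1$ use Theorem 1 with

$$\varepsilon=R^{-p/c},\qquad \theta=\tfrac12R^{-2d/(c(c+1))}. \tag{6.3}$$

As in (6.2), every term of $\Delta(\theta,R)$ is at most half the preceding one. Thus $\Delta(\theta,R)\le2\varepsilon^2$, and by Remark 1 we obtain $Q-Q^*\lesssim\varepsilon^2$. The total gain is

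$$\lesssim\frac R{\varepsilon\theta}=2R^{d(c+3)/(c(c+1))}=2\varepsilon^{-2/\kappa}.$$

This proves the upper bound for $G$ greater than a constant. For the remaining $G$, the zero model suffices.

For the lower bound take the system $\mathcal S_{1,a}$ and put $\delta=(\gamma/48)^2$. Suppose that a model satisfies $D_1+D_2\le\delta a^2$. We shall show that, for $a$ smaller than a constant,

$$KL\gtrsim a^{-2/\kappa}. \tag{6.4}$$

Put $\Lambda=\max(\gamma^{-2}L,1/a)$. By Markov's inequality, $|\varphi(U)|\le2a$ with probability at least $3/4$. Apply Lemma 3 with $j=0$ and $B$ the ball of radius $2a$ about the origin. With (5.2), it gives $a^2\gtrsim(\Lambda a)^{-2p/c}$, that is,

$$\Lambda\gtrsim a^{-d/p}. \tag{6.5}$$

Since $d>p$, it follows that $\Lambda=\gamma^{-2}L$ for small $a$.

Next, with probability at least $3/4$, the average of $|\varphi-\Phi|^2$ over the segment $W_1$ is at most $4\delta a^2$. Then each of the two end quarters of the segment contains a point at which $|\varphi-\Phi|\le\gamma a/12$. Along the segment $|\Phi|$ runs linearly between $0$ and $\gamma a$. Therefore $|\varphi|$ takes on it every value in

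$$F=[\gamma a/3,\,2\gamma a/3].$$

In particular, $K\ge\gamma/3$.

Apply Lemma 3 with $j=1$, $\pi(\xi)=|\xi|$ and $B=\mathbb R^p$. The sets $\Gamma_t$ are spheres of radius less than $a$, so (i) holds, and we have just verified (ii). We get

$$r^2\asymp(\Lambda a)^{-\omega},\qquad \omega=\frac{2(p-1)}{c+1},$$

and $\omega<1$ by (1.2). If $r\ge a$, the lemma and (5.2) give $K\gtrsim(r/a)^2$. If $r<a$, the same bound follows from $K\ge\gamma/3$. Hence, by (6.5),

$$KL\gtrsim\Lambda^{1-\omega}a^{-2-\omega}\gtrsim a^{-(1-\omega)d/p-2-\omega}=a^{-d(c+3)/(p(c+1))},$$

which is (6.4).

Finally, let $1/a=\lceil C_1G^{\kappa/2}\rceil$ with a large constant $C_1$. Then (6.4) contradicts $KL\le G$. Thus every model of total gain at most $G$ has $Q-Q^*>\delta a^2\gtrsim G^{-\kappa}$. □

## 7. Identification

Suppose that the system is unknown and that $n$ independent observations $(U_i,V_i,X_i,Y_i)$ are available. Let $\mathcal R(n,G)$ be the infimum of $\sup_{\mathcal S}E(Q-Q^*)$ over all procedures, possibly randomized, which return a model of total gain at most $G$.

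**Theorem 4** (minimax rate of identification)
If (1.2) holds, then for all $n\ge1$ and $G\ge1$

$$\mathcal R(n,G)\asymp n^{-2/(d+s+2)}+G^{-\kappa}.$$

*Proof.* Put $h=n^{-1/(d+s+2)}$. The class of 1-Lipschitz maps from $I^{d+s}$ to $[-1,1]^q$ contains an $h$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\lesssim h^{-(d+s)}$ (Kolmogorov and Tikhomirov 1959). Let $\Psi_n$ be the least squares estimate over $\mathcal N$.

For $f\in\mathcal N$, the variable $|Y-f(U,V)|^2-|Y-\Psi(U,V)|^2$ is bounded. Its mean is $E|f(U,V)-\Psi(U,V)|^2$, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound therefore give

$$E|\Psi_n(U,V)-\Psi(U,V)|^2\lesssim h^2+\frac{1+\log|\mathcal N|}n\lesssim h^2.$$

A 1-Lipschitz estimate $\Phi_n$ with $E|\Phi_n(U)-\Phi(U)|^2\lesssim h^2$ is obtained in the same way.

Insert $\Phi_n$ and $\Psi_n$ into (3.6) and (4.2), with the parameters chosen in the proof of Theorem 3 and with $w,w'$ independent of the data. For bounded $G$ use the zero model as before. Bounds (4.3) and (4.4) hold at every input, so the input distribution need not be known. The triangle inequality gives $E(Q-Q^*)\lesssim h^2+G^{-\kappa}$.

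Conversely, $\mathcal R(n,G)\gtrsim G^{-\kappa}$ by Theorem 3. Moreover, $\psi(\varphi(u),v)$ is an estimate of $\Psi$, so the classical bound of order $h^2$ applies (Stone 1982). For bounded outputs it is obtained as follows. Take $(U,V)$ uniform, $X=0$ and $Y_1=\pm1$. Let $\Psi_1$ be a sum of $\asymp h^{-(d+s)}$ disjoint bumps with unknown signs, each of width $\asymp h$ and of height a small multiple of $h$. Changing one sign gives a Kullback–Leibler divergence $\lesssim nh^{d+s+2}=1$, and Assouad's lemma (Tsybakov 2009) yields the bound. □

Consequently, a cascade model attains the rate of an unstructured model over $\mathcal S$ if and only if its total gain is allowed to grow at least as fast as $n^{2/(\kappa(d+s+2))}$.

## 8. Final remarks

Condition (1.2) arises naturally in long cascades. If every subsystem has its own $p$-dimensional input, the $k$th interconnection has $d=kp$ inputs upstream. Invertibility fails from $k=2$ on, and (1.2) holds from $k=3$ on. Our theorems apply when the first $k$ subsystems are treated as $S1$.

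The lower bounds in Theorems 2 and 3 use only true cascades. The term depending on $n$ in the lower bound of Theorem 4 uses the whole class $\mathcal S$, in which $Y$ may also depend on $U$ directly. The estimates of Section 7 serve to establish the rate and are not computationally efficient.

When (1.2) fails, the addition of dummy inputs gives the upper bound in (1.3) with $d$ replaced by $\max(p+1,3p-2)$. We have not determined the exact order in that range. Nor have we determined the order of $Q-Q^*$ for all separately prescribed pairs of gains $K,L$.
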